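# Undecidability of Optimal Match-up in Convex Scheduling Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** A disrupted production plan is often repaired by steering back to the original schedule. Birge and Dempster justified this practice in a convex tardiness model without setups: if the disruption only adds backlog and a return is feasible by some date, then some optimal schedule returns by that date. We show that removing either restriction leads to undecidability. Under their convex setup constraint, with one resource and deterministic cyclic orders, there is a fixed plant in which small backlogs of two products can be absorbed within three periods, yet no algorithm decides whether an optimal schedule ever returns. When the plant is part of the input, it is also undecidable whether the three-period return is optimal, and whether some optimal schedule converges to the original one. Without setups, optimal return is undecidable for one fully loaded machine with random orders when the disruption changes the product mix. All results concern exact optimality.

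**Keywords:** match-up scheduling, stochastic scheduling, turnpikes, setups, infinite horizon linear programming, undecidability.

## 1. Introduction

Materials, labour and deliveries are committed on the basis of a production schedule, so there are good reasons to return to that schedule after a disruption. Match-up scheduling (Bean and Birge [1986], Bean *et al* [1991]) reschedules over a limited interval and then resumes the original plan. Its theoretical support comes from turnpike theory (McKenzie [1976]).

Birge and Dempster [1996, Section 3] give two such results for convex stochastic models (see also Birge and Dempster [1995]). Their Theorem 3 states that, under regularity conditions, optimal schedules approach a common facet. Their Theorem 4 is much stronger. In a tardiness model, if matching up by time $\tau$ is feasible, then some optimal schedule matches up by time $\tau$. This theorem assumes that the disruption only adds backlog, and it does not cover the convex setup constraint introduced just before it. We ask how much survives without these restrictions. One might expect a bound on the optimal match-up time, or at least a test for the instances in which the conclusion holds. With setups we show that neither exists, and for general disruptions under random orders we rule out the bound.

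Later work gives sufficient conditions for reaching a turnpike in finite time (Faulwasser and Bonvin [2017], Gugat, Schuster and Zuazua [2021]) and proves NP-hardness for discrete recovery problems (Letsios, Mistry and Misener [2018]). Undecidability is known when nonlinear dynamics are prescribed, as for piecewise affine maps (Koiran, Cosnard and Garzon [1994], Blondel *et al* [2001]) and queueing networks under a given priority rule (Gamarnik and Katz [2009]). It is also known for linear systems with nonconvex control sets (Fijalkow *et al* [2019]). Here no policy is prescribed, and every finite horizon problem is a linear program. We know of no earlier undecidability result for match-up.

In Section 2, we state the model and show how a reduced convex problem can be made to compute. One step adapts the known idea that prescribed dynamics can be made optimal (Boldrin and Montrucchio [1986], Hempel, Goulart and Lygeros [2015]). Another joins a linear program to its dual, so that linear inequalities alone force the computation.

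In Section 3, we show that one resource with the setup constraint and deterministic cyclic orders reproduces every such reduced problem on a small scale. This yields three undecidability theorems, concerning eventual, immediate and asymptotic match-up.

In Section 4, we remove setups and allow the disruption to leave some products ahead of plan. With deterministic orders, optimal match-up is then decidable. With random orders it is undecidable, for one fully loaded machine with equal weights.

## 2. The Tardiness Model and a Reduced Problem.

Period $t$ runs from time $t$ to time $t+1$. An *order* for product $i$ has a size $p$, a release date $r$ at which it becomes known, and a due date $d>r$. Its *window* consists of periods $r,\ldots,d-1$. Production $u_t(i)\ge0$ and net inventory $x_t(i)$ satisfy

$$x_{t+1}(i)=x_t(i)+u_t(i)-\sum_{d=t+1}p,\qquad x_{t+1}(i)\le\sum_{r\le t,\ d>t+1}p,\tag{1}$$

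where the sums are over orders for $i$. The inequality forbids production before release. With weights $w_i>0$ and $a^-:=(-a)^+$, the cost of a schedule is

$$\mathbb E\sum_{t\ge0}\sum_i w_i\,x_t(i)^-.\tag{2}$$

There is one resource, with availability $\omega_t\in\{0,1\}$. It obeys either the *single machine constraint*

$$\sum_i u_t(i)\le\omega_t\tag{3}$$

or the *setup constraint*

$$u_t(i)\le\omega_ts_t(i),\qquad s_t\ge0,\qquad \|s_t\|\le1,\qquad\|s_{t+1}-s_t\|\le1.\tag{4}$$

Here $s_t(i)$ is the fraction of the resource set up for $i$, and $\|\cdot\|$ is the $\ell_1$ norm throughout. These are constraints (35) and (36) of Birge and Dempster [1996] for one resource, with $K=\Delta=1$. The state is $x_t$ under (3) and $(x_t,s_t)$ under (4).

A *plant* consists of rational cyclic data and a cyclic *preschedule*, marked by an asterisk, which has no tardiness and is therefore optimal. A *disruption* replaces $x_0^*$ by $x_0$. It *adds backlog* if $x_0\le x_0^*$. A *recovery* is a feasible nonanticipative schedule from the disrupted state. It *matches up at time $\tau$* if its state equals that of the preschedule almost surely for all $t\ge\tau$.

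Matching up will always be feasible, so the infimum of (2) is finite. Minimizing (2) then agrees with the overtaking criterion of Birge and Dempster. Table 1 summarizes the results.

| | Added backlog | General disruption |
|---|---|---|
| (3), deterministic | always | decidable (Proposition 1) |
| (3), random | always | undecidable (Theorem 5) |
| (4), deterministic | undecidable (Theorem 2) | undecidable (Theorem 2) |

Table 1. Does some optimal recovery match up, given that matching up is feasible? The entries "always" are Theorem 4 of Birge and Dempster [1996].

Our plants imitate the following *reduced problem*. Given integer $J\times n$ matrices $B,C$ and vectors $\theta,\beta\ge0$, choose $y_1,y_2,\ldots\in\mathbb R^n$ to minimize

$$\Phi_\beta(y):=\sum_{k\ge0}\big\|(\beta_k+By_k+Cy_{k+1}-\theta)^+\big\|,\tag{5}$$

where $y_0:=0$, $\beta_0:=\beta$, and $\beta_k:=0$ for $k\ge1$.

Fix a counter machine $\mathcal M$ for which halting on input $N\ge1$ is undecidable (Minsky [1967]). Apart from the halt instruction, each instruction either increments a counter, or branches on whether a counter is zero and decrements it if not. We may assume that $\mathcal M$ empties its counters before halting. The first lemma is a standard type of simulation (*cf.* Blondel *et al* [2001]).

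**Lemma 1.** *There are a rational square matrix $A$, with absolute column sums at most $1/4$, and a coordinate $H$ with the following property. For $\epsilon>0$, define the orbit*

$$q_0=b:=\epsilon(1,N,0,\ldots,0),\qquad q_{k+1}=(Aq_k)^+.\tag{6}$$

*If $\mathcal M$ halts on $N$ after $T$ steps, then $q_k(H)>0$ for some $k\ge T$ and the orbit is eventually zero. Otherwise $q_k(H)=0$ and $q_k\ne0$ for all $k$.*

**Proof.** Write a configuration as $(a,c)$, where $a$ is the indicator vector of the current instruction and $c$ lists the counters. If instruction $l$ tests counter $r$, put $o_l:=(a_l-c_r)^+$. Each transition then has an indicator: $a_l$ for an increment, and $o_l$ and $a_l-o_l$ for the two branches of a test. The next configuration is thus an integer linear function of $(a,c,o)$. The halting configuration has no transition and is sent to zero.

Use one group of coordinates for $(a,c)$ and another for $(a,c,o)$, each computed from the other. This gives a map $q\mapsto(A_0q)^+$, with $A_0$ integral, that executes one instruction every two iterations. List the initial instruction and the input counter first, and let $H$ be the halt instruction in the first group. The map is positively homogeneous, so scaling $A_0$ and the initial vector does not change the supports along the orbit. ∎

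Let $\kappa$ be a positive integer with $\kappa A$ integral. Define $B,C,\theta,\beta$ by

$$By+Cy'=\kappa\,\big(y',\ -y',\ 2(Ay-y')\big),\qquad\theta=0,\qquad\beta=(0,0,2\kappa b).\tag{7}$$

**Lemma 2.** *For the data (7), the unique minimizer of $\Phi_\beta$ is $y_{k+1}=q_k$, $k\ge0$. Its $k$th term in (5) is $\kappa\|q_k\|$.*

**Proof.** Put $a_0:=b$, $a_k:=Ay_k$ for $k\ge1$, and $d_k:=\|y_{k+1}-a_k^+\|$. Real numbers satisfy

$$|y|+2(a-y)^+\ge a^++|y-a^+|,$$

with equality at $y=a^+$. Hence the $k$th term is at least $\kappa(\|a_k^+\|+d_k)$, and we may assume that $\sum d_k<\infty$.

The errors $\delta_k:=\|a_k^+-q_k\|$ satisfy $\delta_0=0$ and $\delta_{k+1}\le(d_k+\delta_k)/4$. Thus $\sum\delta_k\le\frac13\sum d_k$, and

$$\Phi_\beta(y)\ge\kappa\sum_k\|q_k\|+\tfrac23\kappa\sum_kd_k.$$

The orbit attains $\kappa\sum\|q_k\|$, and it is the only sequence with all $d_k=0$. ∎

We next force the orbit by feasibility alone. Suppose that $\|b\|\le1$. For vectors $\zeta_k=(e_k,g_k,v_k,\lambda_k)$, $k\ge0$, with $e_k$ and $g_k$ scalar, consider

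$$0\le\zeta_k\le\mathbf 1,\qquad v_k\ge e_kb,\qquad g_k\le b\cdot\lambda_k+1-e_k,\tag{8}$$

$$\begin{gathered}e_{k+1}\le0,\qquad v_{k+1}\ge Av_k,\qquad\lambda_k\le\tfrac12\mathbf 1+A^{T}\lambda_{k+1},\\ g_{k+1}\le g_k-\tfrac12\mathbf 1\cdot v_k+e_{k+1}.\end{gathered}\tag{9}$$

The flag $e$ marks the start. The variables $v$ and $\lambda$ are primal and dual solutions of a linear program, and $g$ is a budget that leaves no room for a duality gap.

**Lemma 3.** *Every solution of (8)–(9) with $e_0=1$ has $v_k=q_k$ for all $k$, and $\lambda_k(j)\ge1/4$ whenever $q_k(j)>0$. Such a solution exists, and it can be taken to be eventually zero if the orbit is.*

**Proof.** A solution has $e_k=0$ for $k\ge1$, so $\frac12\sum\|v_k\|\le g_0\le b\cdot\lambda_0$. The series below therefore converge absolutely, and cancellation gives

$$\begin{aligned}\tfrac12\sum_k\|v_k\|-b\cdot\lambda_0={}&\lambda_0\cdot(v_0-b)+\sum_k\lambda_{k+1}\cdot(v_{k+1}-Av_k)\\&+\sum_kv_k\cdot\big(\tfrac12\mathbf 1+A^T\lambda_{k+1}-\lambda_k\big).\end{aligned}\tag{10}$$

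The left side is nonpositive and every coordinate product on the right is nonnegative. Hence all these products vanish. If $v_k(j)>0$, then $\lambda_k(j)=\frac12+(A^T\lambda_{k+1})(j)\ge\frac14$. This in turn forces $v_k(j)=(Av_{k-1})(j)$, or $v_0(j)=b(j)$ when $k=0$. Together with the lower bounds on $v$, this proves that $v=q$.

Conversely, take $v=q$, $g_k=\frac12\sum_{l\ge k}\|q_l\|\le\frac23$, and $e=(1,0,0,\ldots)$. Let $M_k$ be the coordinate projection onto the support of $q_k$. The equations $\lambda_k=M_k(\frac12\mathbf 1+A^T\lambda_{k+1})$ ask for a fixed point of a sup-norm contraction on sequences with entries in $[0,1]$, so they have a solution. The right side of (10) then vanishes, giving $g_0=b\cdot\lambda_0$. The other constraints are immediate, and $\zeta$ is eventually zero if $q$ is. ∎

## 3. The Setup Constraint and Added Backlog.

We now build a deterministic plant under (4) from the data $B,C,\theta$. Its setups will store the sequence $y$.

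The set $I$ of *register* products, each of weight 1, consists of two *banks* $X_0,X_1$ of $n+1$ products each, a set $Q$ of $J$ products, and one further product. Bank indices are read modulo 2. Put $\sigma:=1/(2|I|)$.

At stage $k$, a vector $z\in\mathbb R^I$ *encodes* $(y,y')$ if its first $n$ entries on $X_k$ and $X_{k+1}$ are $y$ and $y'$ respectively, its entries sum to zero, and

$$\sum_{i\in X_0}z(i)=0,\qquad\sum_{i\in X_1}z(i)=0,\qquad z_Q+By+Cy'=0.\tag{11}$$

Every pair has exactly one encoding. Regard (11) as a list of $m$ integer equations $\alpha\cdot z=0$, adding $0=0$ if necessary to make $m$ odd. Choose an integer $\Gamma$ such that all the numbers $\gamma=\Gamma+\alpha(i)$ are at least 2, for both parities of $k$. Let $\bar\gamma$ be the largest of them.

Let $W$ be a positive integer to be fixed below, and put $L:=2W\bar\gamma$. A *shift* is one down period ($\omega_t=0$) followed by $L$ working periods ($\omega_t=1$). A *block* consists of $3m+1$ shifts, and block 0 starts at time 0. There are three kinds of orders.

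*Clock orders.* There are $L$ additional products $c_1,\ldots,c_L$ of weight $W$. In each shift, $c_l$ has an order of size $1/2$ whose window is the $l$th working period.

*Links.* A link of type $(a,a')$ between consecutive shifts is an order of size $W(a+a')\sigma$. Its window comprises the last $Wa$ working periods of the first shift, the down period, and the first $Wa'$ working periods of the second.

Number the shifts of block $k$ from 0 and the equations of stage $k$ from 0. For equation $j$, with coefficients $\alpha$, each register $i$ has three links joining shifts $3j,\ldots,3j+3$. Their successive types are

$$(\gamma,1),\quad(1,1),\quad(1,\gamma),\qquad\text{where }\gamma=\Gamma+\alpha(i).$$

In addition, each product of $X_k$ has a link of type $(1,1)$ from the last shift of block $k-1$ to the first shift of block $k$.

*Cost orders.* Product $j\in Q$ has an order of size $\sigma-\theta(j)$ whose window is the first working period of each block.

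The data repeat every two blocks, and the windows of any one product are disjoint. The preschedule gives each register the setup $\sigma$. It gives the remaining $1/2$ to $c_l$ in working period $l$, and to $c_1$ in down periods. It processes released work as fast as these setups permit, and it has no tardiness. The disruption adds the backlog $\beta$ to the products in $Q$.

For any recovery, let $\sigma+\xi_h(i)$ be the largest setup of register $i$ over the working periods of shift $h$. Let $z^k$ be the vector $\xi_h$ for the first shift of block $k$. The *trace* of the recovery is the sequence $y$ in which $y_{k+1}$ lists the first $n$ entries of $z^k$ on $X_{k+1}$.

Each entry of $y_{k+1}$ equals $s_t(i)-s_t^*(i)$ for some $i$ and some $t$ in block $k$. The trace is therefore bounded, and it is eventually zero if the recovery matches up.

**Theorem 1.** *From $B$ and $C$ one can compute $W$ and a rational $\eta>0$ such that the following hold for rational $\theta\in[0,\eta]^J$ and all $\beta\in[0,\eta]^J$.*

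*(a) Every sequence $y$ with entries in $[-\eta,\eta]$ is the trace of a recovery of cost $2\|\beta\|+\Phi_\beta(y)$, which matches up if $y$ is eventually zero. For $y=0$ this recovery, called the direct recovery, matches up at time 3.*

*(b) A recovery with trace $y$ costs at least $2\|\beta\|+\Phi_\beta(y)$. If equality holds and the cost is finite, the cost incurred in block $k$ is at least the $k$th term of (5).*

*(c) No recovery that matches up at time 3 is cheaper than the direct recovery.*

**Proof.** (a) Let $z$ encode $(y_k,y_{k+1})$ at stage $k$. For equation $j$, assign to register $i$ in shifts $3j,\ldots,3j+3$ of block $k$ the values

$$\xi=(-1)^j\big(z(i),\ -\gamma z(i),\ \gamma z(i),\ -z(i)\big).$$

By the encoding equations, these values sum to zero over the registers in each shift. Every link satisfies $a\xi_h(i)+a'\xi_{h+1}(i)=0$. For the links between blocks, this holds because $m$ is odd. Choose $\eta\le\sigma/4$ small enough that all $|\xi_h(i)|\le\sigma/4$.

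Use the register setups $\sigma+\xi_h$ in the working periods of shift $h$ and in the following down period. Keep the clock setups of the preschedule. Each setup change affects either the clocks alone or the registers alone, so (4) holds. Process released work as fast as possible.

Each link and clock order receives exactly its size within its window. The backlog $\beta$ costs $\|\beta\|$ at each of times 0 and 1. After the first working period of block $k$, the backlog on $Q$ is $(\beta_k-z_Q-\theta)^+$, which gives the $k$th term of (5). Its entries are at most $\sigma/2$. They are cleared in the second working period, when these products have setups of at least $3\sigma/4$ and no other work. This proves (a).

(b) Define the *shortfall* of an order for $i$ as $(p-\sum_t\omega_ts_t(i))^+$, summing over its window and using the preschedule before time 0. Since the windows of a product are disjoint, (1) shows that its backlog at the due date is at least this shortfall. For the first cost orders, the initial backlog is added to $p$.

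The maximum of a finite sequence is at most half the sum of its first term, its last term and its total variation. Apply this to each product over the working periods of one shift. By (4),

$$\sum_{\text{all products}}\max_ts_t(i)\le\frac{1+1+(L-1)}2=\frac{L+1}{2}.$$

Each clock contributes at least $1/2$ minus its shortfall, and $|I|\sigma=1/2$. Hence the clock shortfalls in shift $h$ total at least $(\sum_{i\in I}\xi_h(i))^+$. A link has shortfall at least $W(a\xi_h(i)+a'\xi_{h+1}(i))^-$.

Define the *defect* of block $k$ by

$$D_k:=\sum_{h\text{ in block }k}\Big(\sum_{i\in I}\xi_h(i)\Big)^++\sum_{\text{links ending in block }k}\big(a\xi_h(i)+a'\xi_{h+1}(i)\big)^-.$$

Before time 0, take $\xi=0$ and $D_{-1}=0$. We have shown that

$$\text{cost}\ \ge\ 2\|\beta\|+\sum_{k\ge0}\Big(\|(\beta_k-z^k_Q-\theta)^+\|+WD_k\Big).\tag{12}$$

We now show that small defects force an approximate encoding. The constants in $O(\cdot)$ below are computable from $B,C$ and do not depend on $W$. Label the four shifts of one equation $0,1,2,3$. For each register,

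$$\frac1\gamma(\gamma\xi_0+\xi_1)+\Big(1-\frac1\gamma\Big)(\xi_1+\xi_2)+\frac1\gamma(\xi_2+\gamma\xi_3)=\xi_0+\xi_1+\xi_2+\xi_3.\tag{13}$$

Sum (13) over the registers. A combination of the link expressions and the four negated shift totals, with coefficients in $[1/\bar\gamma,1]$, is then zero. Each of these quantities is at least $-D_k$, so each is $O(D_k)$ in absolute value.

It follows that $\xi_1=-\gamma\xi_0+O(D_k)$ and $\xi_3=-\xi_0+O(D_k)$ for each register. The totals of shifts 0 and 1 then give $\alpha\cdot\xi_0=O(D_k)$. Passing through all $m$ equations, we find that $z^k$ satisfies (11) up to $O(D_k)$, and that the last shift of the block has $\xi=-z^k+O(D_k)$.

The links between blocks now give

$$z^k(i)-z^{k-1}(i)\ge-O(D_{k-1}+D_k),\qquad i\in X_k.$$

By (11), these differences sum to $O(D_{k-1}+D_k)$, so each is bounded in absolute value by a quantity of that order. Therefore, for a computable constant $c$,

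$$\|z_Q^k+By_k+Cy_{k+1}\|\le c\,(D_{k-1}+D_k).$$

Take $W\ge2c+1$. Then (12) yields

$$\text{cost}\ \ge\ 2\|\beta\|+\Phi_\beta(y)+\sum_kD_k.$$

If equality holds in (b) with finite cost, all defects vanish. The cost orders of block $k$ then contribute at least the $k$th term of (5).

(c) Period 3 is a working period of the first shift. A recovery that matches up at time 3 thus has $z^0\ge0$, and so $\|z^0\|\le D_0$. By (12), it costs at least $2\|\beta\|+\|(\beta-\theta)^+\|$, which is the cost of the direct recovery. ∎

The first consequence concerns a single plant and arbitrarily small disruptions.

**Theorem 2.** *There is a fixed deterministic plant under (4), with a rational constant $\eta>0$, such that the following holds. Add backlogs $\delta$ and $N\delta$ to two designated products, where $0<N\delta\le\eta$. Then matching up at time 3 is feasible, and:*

*(i) if $\mathcal M$ halts on $N$ after $T$ steps, some optimal recovery matches up, but none does so before time $T$;*

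*(ii) otherwise, every optimal recovery has tardiness in every cycle, and none matches up.*

*Hence it is undecidable whether some optimal recovery matches up. No computable function of the disruption bounds the earliest optimal match-up time when that time is finite.*

**Proof.** Apply Theorem 1 to (7), with $\epsilon=\delta/(2\kappa)$. The orbit satisfies $\|q_k\|\le\|b\|\le\eta$. By Lemma 2 and Theorem 1(a),(b), the recovery constructed from the orbit is optimal. Moreover, every optimal recovery has trace $y_{k+1}=q_k$ and incurs cost at least $\kappa\|q_k\|$ in block $k$. Lemma 1 gives (i) and (ii). A computable bound on the match-up time would bound the running time of $\mathcal M$. ∎

It might still be possible to recognize the instances in which the direct recovery is optimal, since this asks only about one explicit schedule. The next result excludes that possibility. The computation now takes place in the supporting prices.

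**Theorem 3.** *From $N$ one can compute a deterministic plant under (4), a product, and $\eta>0$ with the following property. For every added backlog of that product in $(0,\eta]$, matching up at time 3 is feasible. Some optimal recovery matches up at time 3 if and only if $\mathcal M$ does not halt on $N$.*

**Proof.** Take $\epsilon=1/(N+1)$ and append $v_k(H)\le0$ to (8). By Lemmas 1 and 3, the resulting system has a solution with $e_0=1$ exactly when $\mathcal M$ does not halt.

We make this system homogeneous. Introduce scalars with $\rho_k=2\rho_{k+1}$. Replace each inequality $a\cdot\zeta_k+a'\cdot\zeta_{k+1}\le c$, including the bounds, by

$$a\cdot\hat\zeta_k+2a'\cdot\hat\zeta_{k+1}+G\chi_k=c\rho_k.$$

Here $\chi_k$ is a new slack variable for that inequality, and $G>|c|+\|a\|+\|a'\|$ is an integer. Collect $\hat\zeta_k$, $\rho_k$ and the slacks in a vector $\mu_k$ whose first entry is $\hat e_k$, and restrict all entries to $[0,1]$. After clearing denominators, the system has the form

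$$C^T\mu_k+B^T\mu_{k+1}=0,\qquad\mu_k\in[0,1]^J,\tag{14}$$

for integer matrices $B,C$.

The condition $\mu_0(1)=1$ forces $\rho_0=1$, and hence $\rho_k=2^{-k}$. Solutions with this property correspond to solutions of the original system with $e_0=1$, through $\hat\zeta_k=2^{-k}\zeta_k$. They satisfy $\mu_k\to0$.

Apply Theorem 1 with these matrices, $\theta=0$ and $\beta=(\delta,0,\ldots,0)$, where $0<\delta\le\eta$. Note that $\Phi_\beta(0)=\delta$.

If $\mathcal M$ does not halt, take a solution of (14) with $\mu_0(1)=1$. Every bounded sequence $y$ satisfies

$$\Phi_\beta(y)\ge\sum_{k=0}^l\mu_k\cdot(\beta_k+By_k+Cy_{k+1})=\delta+\mu_l\cdot Cy_{l+1}\longrightarrow\delta$$

as $l\to\infty$. By Theorem 1(b), the direct recovery is optimal.

If $\mathcal M$ halts, compactness gives an $l$ such that no finite solution $\mu_0,\ldots,\mu_l$ of (14) has $\mu_0(1)=1$. Linear programming duality gives

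$$\min\{\Phi_\beta(y):y_k=0\text{ for }k>l\}=\max\{\delta\mu_0(1):\mu_0,\ldots,\mu_l\text{ satisfy (14)}\}<\delta.$$

By convexity, a small positive multiple of a minimizer also has value below $\delta$, and its entries lie in $[-\eta,\eta]$. By Theorem 1(a),(c), the corresponding recovery is cheaper than every recovery that matches up at time 3. ∎

**Remark.** The inputs on which $\mathcal M$ does not halt cannot be recursively enumerated. Thus any sufficient condition for the conclusion of Birge and Dempster's Theorem 4 under (4), if it can be verified by a finite computation, misses some instance in which the conclusion is true.

In Theorem 2, the recovery built from the orbit approaches the preschedule geometrically. We can also keep the deviation at a fixed size, which makes convergence itself undecidable.

**Theorem 4.** *From $N$ one can compute a deterministic plant under (4), an added backlog of one product, and $\delta>0$ such that matching up at time 3 is feasible and the following holds. If $\mathcal M$ halts on $N$, some optimal recovery matches up. Otherwise, every optimal recovery has $\|s_t-s_t^*\|\ge\delta/4$ at some time in every cycle.*

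**Proof.** Take $\epsilon=1/(N+1)$. Write (9), together with (8) at index $k+1$, as integer rows $B\zeta_k+C\zeta_{k+1}\le c$. Keep the coefficient 1 in the row $e_{k+1}\le0$, and append the redundant row $-2e_{k+1}\le0$. Since zero satisfies every row, $c\ge0$.

Let $\theta=\delta c$, and let $\beta$ equal $2\delta$ in the appended row and zero elsewhere. Choose a rational $\delta>0$ so small that $\theta,\beta\in[0,\eta]^J$.

Write $y_{k+1}=\delta\zeta_k$. The first term of (5) includes

$$\delta\big(e_0^++2(1-e_0)^+\big)\ge\delta,$$

with equality only for $e_0=1$. A solution of (8)–(9) with $e_0=1$ makes all other contributions vanish, since the pair $(0,\zeta_0)$ violates only the row $e_0\le0$. By Lemma 3 such solutions exist, so they correspond exactly to the minimizers of $\Phi_\beta$.

By Theorem 1, each minimizer is the trace of an optimal recovery, and the trace of each optimal recovery is a minimizer. If $\mathcal M$ halts, Lemma 3 supplies a minimizer that is eventually zero. Otherwise, every minimizer has an entry of at least $\delta/4$ in every $y_{k+1}$. ∎

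This is consistent with Theorem 3 of Birge and Dempster [1996], because the facet in that theorem may contain many schedules besides the preschedule.

## 4. The Single Machine and Random Orders.

We return to constraint (3), but no longer require $x_0\le x_0^*$. With deterministic data, network structure keeps the problem decidable.

**Proposition 1.** *For deterministic plants under (3), and rational initial states from which matching up is feasible, one can decide whether some optimal recovery matches up. If so, one can compute such a recovery.*

**Proof.** Scale quantities so that order sizes, capacities, $x_0$ and the preschedule are integral. By (1) and (3), a finite horizon problem is a network flow problem whose convex piecewise linear costs have integer breakpoints. When feasible, it has an integer optimal solution, with or without a prescribed integer final state (Ahuja, Magnanti and Orlin [1993]).

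By trying successive horizons, find a recovery that matches up, and let $V$ be its cost. Inventories are bounded above by (1), and they are at least $-V/w_i$ in any schedule of cost at most $V$. Integer schedules of cost at most $V$ are therefore walks in a finite graph. Its vertices record the inventory and the position in the cycle.

The least cost $V^*$ of an infinite walk is the least cost of reaching a cycle of cost zero, so it is computable. Integrality on each finite horizon and König's lemma show that no recovery costs less than $V^*$. A recovery that matches up can also be made integral without increasing its cost. It remains to compare $V^*$ with the cost of a shortest walk to the preschedule. ∎

Random orders remove this network structure, because one inventory vector must prepare for many possible demands. We use these demands to evaluate the rows of (7).

Let $B,C$ be as in (7), and let $R$ be one more than their largest absolute entry. There are $P:=4nR$ products $(\nu,i,\pm,r)$, with bank $\nu\in\{0,1\}$, coordinate $i\le n$, a sign, and copy number $r\le R$. All weights are 1, $\omega_t\equiv1$, and now $\sigma:=1/(4P)$. *Step $k$* consists of periods $2k$ and $2k+1$. A vector $\xi$ *encodes* $(y,y')$ at step $k$ if

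$$\xi(k,i,\pm,r)=\pm y(i),\qquad\xi(k+1,i,\pm,r)=\pm y'(i)$$

for all $i,r$, with bank indices again read modulo 2.

At the start of each step, a set $S$ of products is drawn independently of the past. It is of one of two kinds.

A *pair set* is $\{(\nu,i,+,r),(\nu,i,-,r')\}$. An encoding sums to zero over it.

The *row set* $S_j$ contains, for each $i$, the first $|B_{ji}|$ copies in bank $k$ with sign opposite to that of $B_{ji}$. It likewise contains $|C_{ji}|$ copies in bank $k+1$, with sign opposite to that of $C_{ji}$. An encoding of $(y,y')$ sums to $-(By+Cy')(j)$ over $S_j$.

Each row set has probability $\pi$ and each pair set has probability $W\pi$. Here $W$ is a large integer and $\pi$ normalizes the probabilities.

In period $2k$, each product in $S$ has demand $\sigma+1/|S|$. In period $2k+1$, each product in bank $k$ has demand $2(1-\sigma|S|)/P\ge6\sigma$. Demand is due at the end of its period and is released at the start, except that $2\sigma$ of each demand of the second kind is released four periods earlier. The inequality in (1) thus reads $x_t(i)\le2\sigma$. The demands in successive four-period cycles are independent and identically distributed.

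The preschedule starts each step with inventory $\sigma$ of every product. In period $2k$, it makes $1/|S|$ of each product in $S$. In period $2k+1$, it meets the demand and restores all inventories to $\sigma$. It has no tardiness and never idles.

The disruption adds the encoding of $(0,b)$ at step 0 to $x_0^*$, where $b$ is as in (6) and $\|b\|\le\sigma/4$. It changes the product mix but not the total inventory.

**Theorem 5.** *In this fixed, fully loaded, single machine plant with random orders and equal weights, matching up at time 4 is feasible. If $\mathcal M$ halts on $N$ after $T$ steps, some optimal recovery matches up, but none does so before time $T$. Otherwise, every optimal recovery almost surely has $x_{2k}\ne x^*_{2k}$ for all $k$.*

**Proof.** First consider any sequence $y$ with $y_1=b$ and entries in $[-\sigma/4,\sigma/4]$. We construct a recovery for which $\xi_k:=x_{2k}-\sigma\mathbf 1$ encodes $(y_k,y_{k+1})$.

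In period $2k$, make $1/|S|-\xi_k(a)+\bar\xi$ of each product $a\in S$, where $\bar\xi$ is the mean of $\xi_k$ on $S$. These amounts are positive and sum to 1. Each product in $S$ is left with inventory $\bar\xi$, so the cost is $(\sum_S\xi_k)^-$.

In period $2k+1$, adjust the production of the preschedule to reach the next encoding. The adjustments sum to zero and are at most $\sigma/2$ in absolute value. They are confined to $S$ and bank $k$, where the preschedule makes at least $\sigma$ of each product. The recovery is therefore feasible, and its expected cost is $\pi\Phi_0(y)$. Taking $y_k=0$ for $k\ge2$ gives match-up at time 4.

Now take any recovery and define $\xi_k$ in the same way. Since the preschedule never idles, the entries of $\xi_k$ have a nonpositive sum. By (3), the backlog at time $2k+1$ is at least $(\sum_S\xi_k)^-$. Let $D_k$ be the sum of this expression over all pair sets. Nonanticipativity makes the set drawn at step $k$ independent of $\xi_k$, so

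$$\text{cost}\ \ge\ \pi\,\mathbb E\sum_k\Big[\sum_j\Big(\sum_{S_j}\xi_k\Big)^-+WD_k\Big].\tag{15}$$

Each pair set belongs to a partition of all products into pair sets. Since the overall sum is nonpositive, the sum of $\xi_k$ on any pair set lies in $[-D_k,D_k]$. Put $y_{k+1}(i):=\xi_k(k+1,i,+,1)$. Then $y_1=b$, and every entry $\xi_k(k+1,i,\pm,r)$ is within $2D_k$ of $\pm y_{k+1}(i)$.

For each coordinate and each sign, some copy in bank $k+1$ lies outside the set drawn at step $k$. That copy has no demand during the step, so its inventory cannot fall. Applying this to both signs gives

$$|\xi_{k+1}(k+1,i,+,1)-y_{k+1}(i)|\le2D_k+2D_{k+1}.$$

Thus $\xi_k$ differs from the encoding of $(y_k,y_{k+1})$ by $O(D_{k-1}+D_k)$, with a constant independent of $W$. At step 0 the encoding is exact. For $W$ sufficiently large, (15) therefore gives

$$\text{cost}\ \ge\ \pi\,\mathbb E\,\Phi_0(y).$$

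On sequences with $y_1=b$, we have $\Phi_0=\Phi_\beta$ for the $\beta$ in (7). By Lemma 2, the recovery constructed from the orbit is optimal, and every optimal recovery has $y_{k+1}=q_k$ almost surely for all $k$. Lemma 1 completes the proof. ∎

## Conclusion.

We have examined two restrictions in the match-up theorem of Birge and Dempster. With their convex setup constraint, eventual, immediate and asymptotic optimal match-up are all undecidable, for one resource and deterministic cyclic data. Without setups, disruptions of the product mix give a decidable problem under deterministic orders and an undecidable one under random orders.

These results concern exact optimality in tightly loaded plants with many products. In Theorems 2 and 5, truncating the orbit after $k$ terms increases the cost by only $O(4^{-k})$, so nearly optimal match-up remains available. Extensions of the match-up theorem may therefore still be sought for approximate optimality, for few products, or for plants with enough spare capacity.
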